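# The Round Complexity of Federated Multi-Task Learning with Laplacian Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated multi-task learning (FMTL) with Laplacian regularization contains conventional and personalized federated learning (FL) as special cases. In these cases, the number of communication rounds can be made polynomial in the model dimension $d$ and polylogarithmic in the condition number $\kappa$. On a general graph, the known bounds are polynomial in $\kappa$ or in the number of clients $N$. We show that the worst-case number of rounds needed to halve the optimality gap is
$$\exp\Big(\Theta\big(\sqrt{\log\kappa\,\log d}\,\big)\Big)$$
whenever $\ln^5\kappa\le d\le\kappa$ and $\kappa\le N\le e^d$. The upper bound holds on every weighted graph and uses one gradient per client per round. It reduces FMTL to a shallow random hierarchy of personalized FL problems. The lower bound holds on a tree, for all randomized protocols, with no span assumption. It persists when clients have unlimited computing power and send $\exp(d^{\Omega(1)})$ bits per round. In polylogarithmic dimension, Laplacian FMTL is therefore superpolynomially harder than its special cases, and superpolynomially easier than FMTL with an arbitrary task-relationship matrix.

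**Index Terms.** Federated multi-task learning, personalized learning, Laplacian regularization, communication rounds, cutting-plane methods.

## I. Introduction

Federated learning (FL) trains models on data that stay with the clients, and a main cost is the number of communication rounds [2]. When the clients' data differ, federated multi-task learning (FMTL) fits one model per client and couples the models through a regularizer [3]. Dinh, Vu, Tran, Dao and Zhang [1] take this regularizer to be the Laplacian of a similarity graph. They observe that conventional FL and personalized FL with Moreau envelopes (pFedMe) [4] then become special cases. This raises the question of whether the general problem is harder than the problems it unifies.

Dimension-free theory sees no difference. For losses with condition number $\kappa$, accelerated methods halve the error in $O(\sqrt\kappa)$ rounds on every graph [5]. If the dimension is unrestricted, span-based methods need that many rounds already in the special cases [6].

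The picture changes for small models and many clients. In the special cases, all clients interact through one vector in $\mathbb R^d$, which a cutting-plane method locates in $\mathrm{poly}(d,\log(N\kappa))$ rounds. A general graph has no such vector. Its unknown has $Nd$ coordinates, and the known round bounds for cutting-plane and interior-point methods are polynomial in $N$.

This work makes three contributions.

- We prove a converse to the unification in [1]: FMTL on any graph reduces to personalized FL on a hierarchy with few tiers. The resulting algorithm, hFedU, halves the gap in $\kappa^{2/h}(d\log(N\kappa))^{O(h)}$ rounds using $h$ tiers. For the best $h$, this is $\kappa^{o(1)}$ whenever $d$ and $\log N$ are $\kappa^{o(1)}$.
- We prove a lower bound that matches this up to the constant in the exponent. In particular, no protocol solves FMTL in $\mathrm{poly}(d,\log(N\kappa))$ rounds.
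- We separate three standard couplings by their round complexity, as shown in Table I.

**Table I.** Rounds needed to halve the gap, for $N=\lceil\kappa\rceil$ and $d=\lceil(4\ln\kappa)^{10}\rceil$.

| Coupling | Rounds |
|---|---|
| Conventional FL and pFedMe | $(\log\kappa)^{O(1)}$ |
| Laplacian of a worst-case graph | $\exp\big(\Theta(\sqrt{\log\kappa\,\log\log\kappa})\big)$ |
| Worst-case positive semidefinite matrix | $\kappa^{\Theta(1)}$ |

## II. Related Work

**Federated Multi-Task Learning.** MOCHA [3] couples the models through a general task-relationship matrix. Laplacian coupling is treated by FedU and dFedU [1], by Wang et al. [5], and by Tuck et al. [8]. Hanzely et al. [6] and Sadiev et al. [7] give matching dimension-free bounds in centralized and decentralized settings. These bounds are polynomial in $\kappa$ in the worst case, and the lower bounds use high dimension and a span assumption.

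**Methods with Logarithmic Dependence on Conditioning.** A cutting-plane method on $\mathbb R^{Nd}$ takes $\widetilde O(Nd)$ rounds. For sums of low-dimensional functions, Dong et al. [9] reduce the total number of gradient calls to nearly the sum of the dimensions, and Ghadiri et al. [10] bound the total number of bits. Their queries are sequential. The interior-point approach discussed in [9] takes $\widetilde O(\sqrt{Nd})$ iterations. Chen et al. [11] solve a scalar Laplacian problem with convex vertex terms in nearly linear sequential time. To our knowledge, no earlier round bound for general graphs is subpolynomial in both $N$ and $\kappa$.

**Origins of the Techniques.** Nested cutting planes appear in multistage programming [12] and in low-memory optimization [13]. Our hierarchy is in the spirit of multilevel preconditioners [14] and random tree embeddings [15]. Its analysis uses Moser's logarithmic energy method [16] and rounding with shared thresholds [17]. The lower bound uses pointer chasing [18] and the codes of Kautz and Singleton [19]. Round elimination was applied to low-dimensional linear programs in [20]. The new ingredients are the reduction in Lemma 1 and the recursive convex construction in Lemma 6.

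## III. Federated Multi-Task Learning: A Hierarchical View

### A. The FMTL Problem and the Communication Models

Consider a connected graph on $N$ clients, with weights $a_e>0$ and Laplacian $L$. For a scalar- or vector-valued function $X$ on the clients and an edge $e=\{k,\ell\}$, write $\partial_eX=X_k-X_\ell$ and $\mathcal E(X)=\sum_ea_e\|\partial_eX\|^2$. All norms are Euclidean. With the regularization parameter absorbed into the weights, the problem of [1] is
$$\min_{W=(w_1,\dots,w_N)\in\mathbb R^{dN}}J(W)=F(W)+\tfrac12\mathcal E(W),\qquad F(W)=\sum_{k=1}^NF_k(w_k).\tag{1}$$
We also write $L$ for $L\otimes I_d$.

**Assumption 1 (Smoothness).** Each $F_k$ has a $\beta$-Lipschitz gradient.

**Assumption 2 (Strong convexity).** Each $F_k$ is $\alpha$-strongly convex.

Let $\kappa=\beta/\alpha$, let $W^*$ be the minimizer, and let $J^*=J(W^*)$. The server knows the graph, $\alpha$ and $\beta$. In each round it sends arbitrary messages to the clients, and every client replies. We consider two models.

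- In the **oracle model**, client $k$ accesses its loss only through the map $w\mapsto(F_k(w),\nabla F_k(w))$. It makes at most $R$ adaptive calls per round, and its reply is unrestricted.
- In the **bit model**, client $k$ knows $F_k$ and has unlimited computing power. Its reply is a string of $B$ bits.

A possibly randomized protocol has *accuracy* $\varepsilon$ if, for all admissible losses, the server's output satisfies $\mathbb EJ(\widehat W)-J^*\le\varepsilon\,(J(0)-J^*)$. Let $\mathcal T_R(N,d,\kappa)$ be the number of rounds needed for accuracy $1/2$ in the oracle model, on the worst graph with at most $N$ clients.

**Remark 1.** Up to an additive constant, $X\mapsto J(W+X)$ is an instance of (1) with losses $F_k(w_k+x)+\langle(LW)_k,x\rangle$. A protocol can thus be restarted from its own output. Accuracy $1/2$ in $T$ rounds gives accuracy $\varepsilon$ in $T\lceil\log_2(1/\varepsilon)\rceil$ rounds.

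### B. A Hierarchical View of the FMTL Problem

Take a tree with root $o$, and write $v^-$ for the parent of $v$. A *hierarchical problem* is to minimize
$$H(x)=\sum_{v\ne o}\Big[\hat f_v(x_v)+\frac{\nu_v}2\|x_v-x_{v^-}\|^2\Big],\qquad x_o=0,\quad x_v\in\mathcal B.\tag{2}$$
Here $\mathcal B\subset\mathbb R^d$ is the ball of radius $D$ about the origin, $\nu_v\ge0$, and each $\hat f_v$ is convex and differentiable on $\mathbb R^d$.

**Relation to personalized FL.** The pFedMe objective has this form with two tiers: a server, joined to $o$ with weight zero, and the clients below it.

**Relation to FMTL on a general graph.** We build a hierarchy of overlapping clusters. Put $\Lambda=\ln(8N\kappa^2)$, fix an integer $1\le h\le\Lambda$, and let $m_j=\alpha\kappa^{2j/h}$. For each level $j=1,\dots,h$ and all clients $c,k$, define
$$p^j_c(k)=\big[m_j(m_jI+L)^{-1}\big]_{kc}+\frac1{N\kappa^2}.\tag{3}$$
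This measures how close $k$ is to the center $c$ at scale $j$. Draw independent thresholds $t_c$, uniform on $(0,1)$, and set
$$\psi_c(k)=\min\Big\{1,\Big(\frac{2\Lambda p^j_c(k)}{t_c}-1\Big)_+\Big\},\qquad\phi^j_c(k)=\frac{\psi_c(k)}{\sum_{c'}\psi_{c'}(k)}.\tag{4}$$
The draw is accepted if, for every $k$, some $\psi_c(k)$ equals $1$ and at most $10\Lambda$ of them are nonzero. Otherwise it is repeated. Different levels are drawn independently.

The nodes of the tree are the sequences $v=(c_1,\dots,c_j)$, $0\le j\le h$, for which $\phi_v=\prod_{i\le j}\phi^i_{c_i}$ is not identically zero. The parent of a node is obtained by deleting its last entry, and the leaves are the nodes with $j=h$. Each client lies in the support of at most $(10\Lambda)^h$ leaves and at most $S=h(10\Lambda)^h$ non-root nodes.

Given a point $Y$ with $g=\nabla J(Y)\neq0$, define
$$f_k(x)=F_k(y_k+x)-F_k(y_k)+\langle(LY)_k,x\rangle-\frac\alpha2\|x\|^2,\qquad Q(X)=\alpha\|X\|^2+\mathcal E(X).$$
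Each $f_k$ is convex and $\beta$-smooth with $\nabla f_k(0)=g_k$, and
$$J(Y+X)-J(Y)=\sum_kf_k(X_k)+\tfrac12Q(X).\tag{5}$$
The hierarchical problem at $Y$ is (2) with
$$D=\frac{\|g\|}\alpha,\qquad\nu_v=2S\,Q(\phi_v),\qquad\hat f_v=\begin{cases}\sum_k\phi_v(k)f_k,&v\text{ a leaf},\\0,&\text{otherwise}.\end{cases}\tag{6}$$

## IV. Federated Multi-Task Learning: Algorithm

hFedU alternates between an implicit regularization step and a hierarchical step.

> **Algorithm 1: hFedU**
>
> **Server's input:** the graph, $\alpha$, $\beta$ and $h$. Start from $W=0$ and repeat:
>
> 1. The clients send $\nabla F_k(w_k)$. The server sets $Y=(\beta I+L)^{-1}(\beta W-\nabla F(W))$.
> 2. The clients send $F_k(y_k)$ and $\nabla F_k(y_k)$. The server computes $g=\nabla J(Y)$, and returns $Y$ if $g=0$.
> 3. The server draws fresh clusters (4) and forms the problem (2), (6).
> 4. The server and clients find $x$ with $H(x)\le\min H+\|g\|^2/(8\beta)$ by nested ellipsoid methods.
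> 5. The server sets $w_k\leftarrow y_k+\sum_{v\text{ leaf}}\phi_v(k)x_v$ for every $k$.

The nodes of the hierarchy exist only in the server's memory. In step 4, each node runs an ellipsoid method in $\mathbb R^d$ and obtains each cut by calling all of its children in parallel. Appendix C gives the details.

The choice of $h$ balances two costs. Each tier multiplies the cost of step 4 by $\mathrm{poly}(d,\Lambda)$. The number of outer iterations is proportional to the ratio $\kappa^{2/h}$ between consecutive scales. The key point is that this ratio is paid only once, although there are $h$ tiers.

## V. Federated Multi-Task Learning: Round Complexity

We first state the two facts on which hFedU rests.

**Lemma 1 (Reduction to a hierarchy).** *Suppose that Assumptions 1 and 2 hold. Fix $Y$, and let $H$ be given by (2) and (6).*

*(a) For every $x$, the vector $X_k=\sum_{v\text{ leaf}}\phi_v(k)x_v$ satisfies $J(Y+X)-J(Y)\le H(x)$.*

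*(b) There is $K=K(N,\kappa,h)$ with $4\le K\le\kappa^{2/h}\Lambda^{O(h)}$ such that*
$$\mathbb E\min H\le-\frac{J(Y)-J^*}K+\frac{\|g\|^2}{4\beta}.$$

*Proof.* See Appendix B. ∎

A *sweep* evaluates each $\hat f_v$ and its gradient at one point, which may depend on $v$.

**Lemma 2 (Solving a hierarchy).** *Consider (2) on a tree of depth $h$ with $n_0$ non-root nodes. Let $\lambda>0$ satisfy $\sum_v\max_{\mathcal B}\|\nabla\hat f_v\|\le\lambda$, and let $\theta\in(0,1)$. A point $x$ with $H(x)\le\min H+3\theta n_0^2\lambda D$ can be found in $hn^h$ sweeps, where $n=O(d^2\log(2/\theta))$.*

*Proof.* See Appendix C. ∎

**Theorem 1 (Upper bound on every graph).** *Suppose that Assumptions 1 and 2 hold. For every graph, every integer $1\le h\le\Lambda$ and every $\varepsilon\le1/2$, hFedU reaches accuracy $\varepsilon$ with $R=1$ in*
$$\kappa^{2/h}(d\Lambda)^{O(h)}\log(1/\varepsilon)$$
*rounds. For a suitable $h$, this is at most*
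$$(d\Lambda)^{O(1)}\exp\Big(O\big(\sqrt{\log\kappa\,\log(d\Lambda)}\big)\Big)\log(1/\varepsilon).$$
*All constants are absolute. In particular, they do not depend on the edge weights.*

*Proof.* See Appendix D. ∎

**Theorem 2 (Lower bound).** *Let $h\ge1$ and $b\ge40h$ be integers, and let $d\ge(3b)^{10}$ and $\kappa\ge b^{100h^2}$. There is a weighted tree of depth $h$, with at most $b^{9h}$ clients, on which accuracy $b^{-39h}$ requires at least $b^h$ rounds. Consequently, accuracy $1/2$ requires at least $b^h/(40h\log_2b)$ rounds. Both statements hold in the bit model with $B\le4^b$ and in the oracle model with $R\le2^b$.*

*Proof.* See Appendix E. ∎

In the hard instance, any near-minimizer reveals the result of applying $b^h$ private maps in sequence to a fixed symbol. The difficulty is that a convex program can mix symbols. In low dimension, each step can multiply the weight of the wrong symbols by a factor larger than one, so a plain chain would need exponentially fine accuracy.

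We avoid this by hashing the mixture into parallel lanes. Little wrong weight shares a lane with the correct symbol, and the wrong weight in the other lanes cannot grow. A composition of $b$ steps then amplifies errors no more than one step does, so the construction can be repeated $h$ times. Realizing one level with a Laplacian costs a factor $b^{O(h)}$ in $\kappa$, which is the source of the square root below.

**Theorem 3 (Round complexity).** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $\kappa$,*
$$\exp\big(c_1\sqrt{\ln\kappa\,\ln d}\big)\le\mathcal T_R(N,d,\kappa)\le\exp\big(c_2\sqrt{\ln\kappa\,\ln d}\big)$$
*whenever $\ln^5\kappa\le d\le\kappa$, $\ \exp(\sqrt{\ln\kappa\ln d})\le N\le e^d$, and $1\le R\le\exp(d^{1/200})$. The lower bound also holds in the bit model with $B\le\exp(d^{1/200})$.*

**Theorem 4 (Other couplings).**

*(a) On a star, and on a complete graph with equal weights, $(d\Lambda)^{O(1)}$ rounds with $R=1$ give accuracy $1/2$.*

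*(b) Replace $\mathcal E(W)$ by $\sum_{k,\ell}\Omega_{k\ell}\langle w_k,w_\ell\rangle$, where $\Omega$ is a known positive semidefinite matrix. Then $O(\kappa)$ rounds give accuracy $1/2$. For large $\kappa$ and $d\ge(4\ln\kappa)^{10}$, some $\Omega$ with at most $\kappa$ clients requires $\kappa^{1/50}$ rounds, for every $R\le\sqrt\kappa$.*

*Proof of Theorems 3 and 4.* See Appendix F. ∎

Eliminating the server's model from pFedMe gives the complete graph with equal weights, and conventional FL is its limit as the weights grow. Theorems 3 and 4 therefore give Table I. In that regime, the earlier $O(\sqrt\kappa)$ and $\widetilde O(\sqrt{Nd})$ bounds for general graphs are both $\kappa^{1/2+o(1)}$, while hFedU takes $\kappa^{o(1)}$ rounds. Theorem 4(b) shows that this improvement needs the Laplacian structure.

## VI. Conclusion

We have determined the worst-case round complexity of strongly convex FMTL with Laplacian regularization, up to the constant in the exponent. It lies strictly between that of personalized FL and that of a general quadratic coupling. The results assume exact gradients and full participation. They are asymptotic, and we do not claim that hFedU is competitive at practical sizes. The sharp constant and the range $d<\ln^5\kappa$ remain open.

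## Appendix

### A. Technicalities

In Appendices A and B, $A\lesssim A'$ means $A\le\Lambda^CA'$ for an absolute constant $C$. Since $\Lambda\ge2$ and $h\le\Lambda$, this absorbs constants and fixed powers of $h$. We drop the level index when only one level is involved.

For an edge $e=\{k,\ell\}$, define
$$\bar p_c(e)=\max\{p_c(k),p_c(\ell)\},\qquad\gamma_c(e)=\frac{(\partial_ep_c)^2}{\bar p_c(e)},\qquad\Gamma(e)=\sum_c\gamma_c(e).$$
The matrix $P=m(mI+L)^{-1}$ is symmetric with row sums one. It is entrywise nonnegative because $mI+L$ is an M-matrix. Also, $LP=m(I-P)$. Hence
$$\frac1{N\kappa^2}\le p_c(k)\le2,\qquad1\le\sum_cp_c(k)\le2,\qquad\Gamma(e)\le\sum_c\bar p_c(e)\le4,\qquad Lp_c\ge-mp_c.\tag{7}$$

**Lemma 3 (Weighted energy inequality).** *For every center $c$ and every vector-valued $X$,*
$$\sum_ea_e\gamma_c(e)\max_{k\in e}\|X_k\|^2\lesssim m\sum_kp_c(k)\|X_k\|^2+\sum_ea_e\bar p_c(e)\|\partial_eX\|^2.$$

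*Proof.* Write $p_k=p_c(k)$, and label each edge $\{k,\ell\}$ so that $p_k\ge p_\ell$. Put $\vartheta_k=\|X_k\|^2\ln(2/p_k)$, where $0\le\ln(2/p_k)\le\Lambda$. Multiplying $Lp\ge-mp$ by $\vartheta$ and summing gives
$$\sum_ea_e(p_k-p_\ell)(\vartheta_\ell-\vartheta_k)\le m\Lambda\sum_kp_k\|X_k\|^2.$$
On each edge,
$$\vartheta_\ell-\vartheta_k=\|X_k\|^2\ln\frac{p_k}{p_\ell}+\big(\|X_\ell\|^2-\|X_k\|^2\big)\ln\frac2{p_\ell}\ge\|X_k\|^2\frac{p_k-p_\ell}{p_k}-2\Lambda\|X_k\|\|\partial_eX\|.$$
Let $A=\sum_ea_e\gamma_c(e)\|X_k\|^2$. Since $p_k-p_\ell=\sqrt{\gamma_c(e)p_k}$, Young's inequality yields
$$A\le m\Lambda\sum_kp_k\|X_k\|^2+\frac A2+2\Lambda^2\sum_ea_ep_k\|\partial_eX\|^2.$$
To replace $\|X_k\|^2$ by the maximum over the edge, use $\|X_\ell\|^2\le2\|X_k\|^2+2\|\partial_eX\|^2$ and $\gamma_c\le\bar p_c$. ∎

**Lemma 4 (Random clusters).** *A draw in (4) is accepted with probability at least $3/4$. The accepted draw satisfies*
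$$\mathbb E\phi_c(k)\lesssim p_c(k),\qquad\mathbb E(\partial_e\phi_c)^2\lesssim\gamma_c(e)+\bar p_c(e)\Gamma(e).$$

*Proof.* We have $\psi_c(k)=1$ when $t_c\le\Lambda p_c(k)$. By (7), this fails for all $c$ with probability at most $e^{-\Lambda}$. Next, $\psi_c(k)>0$ exactly when $t_c<2\Lambda p_c(k)$. The number of such $c$ is a sum of independent indicators with mean at most $4\Lambda$. It exceeds $10\Lambda$ with probability at most $\exp(4\Lambda(e-1)-10\Lambda)\le e^{-\Lambda}$. A union bound over $k$ proves the first claim.

Conditioning on acceptance therefore at most doubles the expectation of a nonnegative variable. The bound on $\mathbb E\phi_c(k)$ follows.

Fix an edge $e$. Let $I_c$ be the indicator of $t_c<2\Lambda\bar p_c(e)$, and let $\delta_c=|\partial_ep_c|/\bar p_c(e)$. The function $\chi(z)=\min\{1,(z-1)_+\}$ satisfies $\chi(z)-\chi((1-\delta)z)\le2\delta$ for $z\ge0$ and $\delta\in[0,1]$. Hence $|\partial_e\psi_c|\le2\delta_cI_c$.

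In an accepted draw, the denominators in (4) are at least one and $\sum_cI_c\le20\Lambda$. Thus
$$|\partial_e\phi_c|\le2I_c\sum_{c'}|\partial_e\psi_{c'}|,\qquad\text{and so}\qquad(\partial_e\phi_c)^2\lesssim\sum_{c'}\delta_{c'}^2I_cI_{c'}.$$
Before conditioning, the $I_c$ are independent and $\mathbb EI_c\le2\Lambda\bar p_c(e)$. Since $\delta_c^2\bar p_c=\gamma_c$, the term $c'=c$ has expectation $\lesssim\gamma_c(e)$. The other terms have total expectation $\lesssim\bar p_c(e)\Gamma(e)$. ∎

Now fix $U\in\mathbb R^{dN}$. Add a level $0$ with one fictitious center $c_0$, for which $U_{c_0}=0$ and $p^0_{c_0}=\phi^0_{c_0}\equiv1$. Recall that $m_0=\alpha$. Define
$$u_c(e)=\max_{k\in e}\|U_k-U_c\|^2,\qquad\Delta_j(e)=\sum_c\bar p^j_c(e)u_c(e),\qquad Z_j(k)=\Big(\sum_cp^j_c(k)\|U_k-U_c\|^2\Big)^{1/2}.$$

**Lemma 5 (Oscillation bounds).** *For $0\le j\le h$ and $1\le i\le h$:*

*(a) $m_j\|Z_j\|^2\le2Q(U)$;*

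*(b) $\sum_ea_e\sum_c\gamma^j_c(e)u_c(e)\lesssim Q(U)$;*

*(c) $\sum_ea_e\Gamma^i(e)\Delta_j(e)\lesssim(1+m_i/m_j)\,Q(U)$.*

*Proof.* Parts (a) and (b) are immediate for $j=0$, so take $j\ge1$ for these two parts.

(a) Since $I-P\preceq L/m_j$,
$$\sum_{k,c}P_{kc}\|U_k-U_c\|^2=2\langle U,(I-P)U\rangle\le2\mathcal E(U)/m_j.$$
The constant in (3) contributes at most $2\|U\|^2/\kappa^2\le2\alpha\|U\|^2/m_j$.

(b) Apply Lemma 3 to $X_k=U_k-U_c$, sum over $c$, and use (a) and (7).

(c) The number $Z_j(k)$ is the norm of the vector $\big(\sqrt{p^j_c(k)}\,(U_k-U_c)\big)_c$. Moreover, $(\partial_e\sqrt{p_c})^2\le\gamma_c(e)$. The triangle inequality gives
$$(\partial_eZ_j)^2\le2\sum_c\gamma^j_c(e)u_c(e)+8\|\partial_eU\|^2.$$
Hence $\mathcal E(Z_j)\lesssim Q(U)$ by (b). Apply Lemma 3 at level $i$ to $X=Z_j$ and sum over $c$:
$$\sum_ea_e\Gamma^i(e)\max_{k\in e}Z_j(k)^2\lesssim m_i\|Z_j\|^2+\mathcal E(Z_j)\lesssim(1+m_i/m_j)\,Q(U).$$
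Finally, $\Delta_j(e)\le4\max_{k\in e}Z_j(k)^2+8\|\partial_eU\|^2$ and $\Gamma^i(e)\le4$. ∎

### B. Proof of Lemma 1

(a) The functions $\phi_u$ of the children of $v$ sum to $\phi_v$. Therefore
$$X=\sum_{v\ne o}\phi_v\,(x_v-x_{v^-}).$$
At most $S$ terms are nonzero at a client, and at most $2S$ are nonzero at the endpoints of an edge. By Cauchy–Schwarz, $Q(X)\le\sum_v\nu_v\|x_v-x_{v^-}\|^2$. By Jensen's inequality, $f_k(X_k)\le\sum_{v\text{ leaf}}\phi_v(k)f_k(x_v)$. The claim follows from (5).

(b) Let $U$ be any fixed vector with $\|U\|\le D$. We evaluate $H$ at the feasible point given by $x_v=U_{c_j}$ for $v=(c_1,\dots,c_j)$.

*The losses.* Write $t=\|U_c-U_k\|$. Smoothness, Young's inequality and $m_h=\beta^2/\alpha\ge\beta$ give
$$f_k(U_c)-f_k(U_k)\le(\|g_k\|+\beta\|U_k\|)\,t+\frac\beta2t^2\le\frac{\|g_k\|^2}{4\beta}+\frac\alpha2\|U_k\|^2+2m_ht^2.$$
We have $\sum_v\hat f_v(x_v)=\sum_{k,c}\phi^h_c(k)f_k(U_c)$. Lemmas 4 and 5(a) therefore imply
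$$\mathbb E\sum_v\hat f_v(x_v)-\sum_kf_k(U_k)-\frac{\|g\|^2}{4\beta}\lesssim Q(U).\tag{8}$$

*The couplings.* Fix a level $j\ge1$. For every node $v$ at this level and every client $k$,
$$\|x_v-x_{v^-}\|^2\le2\sum_{j'\in\{j-1,j\}}\|U_k-U_{c_{j'}}\|^2.\tag{9}$$
The sums over $v$ below run over level $j$. By (9) and Lemmas 4 and 5(a),
$$\mathbb E\sum_v\alpha\|\phi_v\|^2\|x_v-x_{v^-}\|^2\lesssim\alpha\big(\|Z_{j-1}\|^2+\|Z_j\|^2\big)\lesssim Q(U).$$

For an edge $e=\{k,\ell\}$, telescope the product defining $\phi_v$. All factors lie in $[0,1]$, so
$$(\partial_e\phi_v)^2\le h\sum_{i=1}^j(\partial_e\phi^i_{c_i})^2\prod_{i'<i}\phi^{i'}_{c_{i'}}(k)\prod_{i<i'\le j}\phi^{i'}_{c_{i'}}(\ell).$$
Fix $i$ and $j'\in\{j-1,j\}$. Multiply the $i$-th summand by $u_{c_{j'}}(e)$ and sum over all $c_1,\dots,c_j$. Each level other than $i$ and $j'$ sums to exactly one. By Lemma 4, (7) and the independence of the levels, the expectation of the result is
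$$\lesssim\ \Gamma^i(e)\Delta_{j'}(e)+\mathbf 1[i=j']\sum_c\gamma^i_c(e)u_c(e).$$
Since $i\le j'+1$, we have $m_i/m_{j'}\le\kappa^{2/h}$. Multiply by $a_e$, sum over the edges, and apply Lemma 5(b) and (c). Summing also over $i$, $j'$ and $j$ gives
$$\mathbb E\sum_{v\ne o}\nu_v\|x_v-x_{v^-}\|^2\lesssim S\kappa^{2/h}Q(U).\tag{10}$$

*The choice of $U$.* By (5), (8) and (10), there is $K$ with $4\le K\lesssim S\kappa^{2/h}$, depending only on $N$, $\kappa$ and $h$, such that
$$\mathbb E\min H\le J(Y+U)-J(Y)+\frac{K-1}2Q(U)+\frac{\|g\|^2}{4\beta}.$$
Take $U=(W^*-Y)/K$. This is allowed because $\|W^*-Y\|\le\|g\|/\alpha$. Since $J-\frac12Q$ is convex,
$$J(Y+U)\le J(Y)-\frac{J(Y)-J^*}K-\frac{K-1}2Q(U).$$
Combining the last two displays completes the proof. ∎

### C. Proof of Lemma 2

We use the following form of the ellipsoid method [21, Ch. 3]. Let $\mathcal D\subset\mathbb R^d$ be a known convex body that lies in a ball of radius $\varrho$ and contains a ball of radius $\varrho/2$. The method adaptively chooses at most $n=O(d^2\log(2/\theta))$ points $x_t\in\mathcal D$ and receives an arbitrary vector $\xi_t$ at each. At the end,
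$$\operatorname{vol}\{x\in\mathcal D:\langle\xi_t,x-x_t\rangle<0\text{ for all }t\}<\theta^d\operatorname{vol}\mathcal D.\tag{11}$$

Define convex functions on $\mathbb R^d$, from the leaves upward, by
$$G_v=\hat f_v+\sum_{u:\,u^-=v}V_u,\qquad V_v(y)=\min_{x\in\mathcal B}\Big[G_v(x)+\frac{\nu_v}2\|x-y\|^2\Big].$$
Let $\lambda_v\le\lambda$ be the sum of $\max_{\mathcal B}\|\nabla\hat f_u\|$ over the subtree of $v$. A *$\delta$-answer* for $G_v$ or $V_v$ at a point of $\mathcal B$ is an affine minorant that is within $\delta$ of the function at that point and has slope of norm at most $\lambda_v$. Adding a tangent of $\hat f_v$ to answers for the children's functions $V_u$ gives an answer for $G_v$, and the errors add.

*One call.* Fix $y\in\mathcal B$, and suppose that $\delta$-answers for $G_v$ are available. Put
$$\Psi(x)=\frac{\nu_v}2\|x-y\|^2,\qquad\varrho=\min\{\lambda/\nu_v,2D\},\qquad\mathcal D=\{x\in\mathcal B:\|x-y\|\le\varrho\},$$
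with $\lambda/0=\infty$. The set $\mathcal D$ contains the ball of radius $\varrho/2$ about $(1-\varrho/(2D))y$. On $\mathcal D$ we have $0\le\Psi\le\lambda D$.

Run the ellipsoid method on $\mathcal D$. At $x_t$, obtain an answer $A_t$ for $G_v$ and use $\xi_t=\nabla A_t+\nabla\Psi(x_t)$. Let $\widehat G=\max_tA_t$. Define $\widehat V\le V_v$ by replacing $G_v$ with $\widehat G$ in the definition of $V_v$, and let $\hat x$ attain $\widehat V(y)$.

The function $\widehat G$ is $\lambda_v$-Lipschitz. The optimality condition at $\hat x$, tested in the direction of $y$, gives $\nu_v\|\hat x-y\|\le\lambda_v$. Hence $\hat x\in\mathcal D$.

By (11), some $z\in(1-\theta)\hat x+\theta\mathcal D$ and some $t$ satisfy $\langle\xi_t,z-x_t\rangle\ge0$. By convexity,
$$(A_t+\Psi)(x_t)\le(A_t+\Psi)(z)\le(\widehat G+\Psi)(z).$$
The convex function $\widehat G+\Psi$ varies by at most $3\lambda D$ on $\mathcal D$. It follows that
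$$V_v(y)-\delta\le\min_t(A_t+\Psi)(x_t)\le\widehat V(y)+3\theta\lambda D.\tag{12}$$

Put $\delta'=\delta+3\theta\lambda D$. Inequality (12) has two consequences.

- The tangent of $\widehat V$ at $y$, whose slope is $\nu_v(y-\hat x)$, is a $\delta'$-answer for $V_v$.
- The point $x_t$ attaining the minimum in (12) satisfies $(G_v+\Psi)(x_t)\le V_v(y)+\delta'$.

By induction on the subtrees, $\delta'\le3\theta n_0\lambda D$ at every node.

*The solution.* Choose the points $x_v$ from the top down. Call node $v$ at $y=x_{v^-}$ and take the point described above. Telescoping gives
$$H(x)-\min H=\sum_{v\ne o}\Big[G_v(x_v)+\frac{\nu_v}2\|x_v-x_{v^-}\|^2-V_v(x_{v^-})\Big]\le3\theta n_0^2\lambda D.$$
Calls to nodes of equal depth run in parallel, and each takes at most $n^h$ sweeps. There are $h$ depths. ∎

### D. Convergence of hFedU (Proof of Theorem 1)

The point $Y$ of step 1 minimizes
$$X\mapsto F(W)+\langle\nabla F(W),X-W\rangle+\frac\beta2\|X-W\|^2+\frac12\mathcal E(X).$$
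This function is $\beta$-strongly convex, lies above $J$, and equals $J$ at $W$. Thus $J(Y)\le J(W)-\frac\beta2\|Y-W\|^2$.

The optimality condition gives $g=\nabla F(Y)-\nabla F(W)-\beta(Y-W)$. Since $\frac\beta2\|\cdot\|^2-F$ is convex and $\beta$-smooth, $\|g\|\le\beta\|Y-W\|$. Therefore
$$J(Y)+\frac{\|g\|^2}{2\beta}\le J(W).\tag{13}$$

Let $W^+$ be the next iterate. Conditionally on $W$, Lemma 1 and step 4 give
$$\mathbb EJ(W^+)-J^*\le\Big(1-\frac1K\Big)(J(Y)-J^*)+\frac{3\|g\|^2}{8\beta}\le\Big(1-\frac1K\Big)(J(W)-J^*).$$
The second inequality uses (13) and $K\ge4$. Hence $\lceil K\ln(1/\varepsilon)\rceil$ iterations suffice.

For step 4, apply Lemma 2 with $n_0\le NS$ and $\lambda=2N\kappa\|g\|\ge\sum_k(\|g_k\|+\beta D)$. The choice $\theta=1/(48N^3S^2\kappa^2)$ gives error at most $\|g\|^2/(8\beta)$, with $n=O(d^2\Lambda^2)$. A sweep takes at most $(10\Lambda)^h$ rounds, because each client belongs to at most that many leaves. One iteration thus takes $(d\Lambda)^{O(h)}$ rounds, which proves the first bound.

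For the second bound, take $h=\max\{1,\lceil\sqrt{\ln\kappa/\ln(d\Lambda)}\,\rceil\}$. ∎

### E. The Hard Instance (Proof of Theorem 2)

The auxiliary notation of this appendix is independent of that of Appendices A–D.

**1) The code.** Choose a prime $q\in[4b^2,8b^2]$, so that $q\le b^3$. Let $\Sigma$ be the set of polynomials of degree less than $b$ over $\mathbb F_q$, and let $M=|\Sigma|=q^b$. For $i\in\Sigma$, let $\mathbf c(i)\in\{0,1\}^{q^2}$ be the indicator of the graph of $i$. Each codeword has $q$ ones. Distinct codewords share at most $b-1\le\gamma q$ ones, where $\gamma=1/(4b)$.

Let $\mathcal C$ be the cone generated by the codewords. Define the *mass* of $z\in\mathbb R^{q^2}$ and its *error* with respect to $i$ by
$$\mu(z)=\frac{\langle\mathbf 1,z\rangle}q,\qquad e_i(z)=\frac{\langle\mathbf 1-\mathbf c(i),z\rangle}q.$$
Both are linear and $1$-Lipschitz. If $z=\sum_j\lambda_j\mathbf c(j)$ with $\lambda\ge0$, then
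$$\mu(z)=\sum_j\lambda_j,\qquad(1-\gamma)\sum_{j\ne i}\lambda_j\le e_i(z)\le\sum_{j\ne i}\lambda_j.\tag{14}$$

**2) The tree of convex constraints.** Let $T=b^h$. Fix maps $\pi_1,\dots,\pi_T:\Sigma\to\Sigma$ and a symbol $i_0$, and put $i_t=\pi_t(i_{t-1})$.

Take the tree of depth $h$ in which each internal node has children $(u,s)$, indexed by a *lane* $u\in\mathbb F_q^2$ and a *stage* $s\in\{1,\dots,b\}$. It has $N\le2(bq^2)^h\le q^{3h}\le b^{9h}$ nodes.

Each node $v$ is assigned a map $\Pi_v$. For a leaf, $\Pi_v=\pi_t$, where $t$ is the lexicographic rank of the sequence of stages leading to it. For an internal node, $\Pi_v$ applies the maps of its children $(u,1),\dots,(u,b)$ in that order. This does not depend on $u$. The root's map is $\pi_T\circ\dots\circ\pi_1$.

Every node has an input $z^-$ and an output $z^+$ in $\mathbb R^{q^2}$. An internal node also has *wires* $z_{u,s}\in\mathbb R^{q^2}$ for $0\le s\le b$. We constrain the variables of $v$ to a polyhedron $K_v$.

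- For a leaf, $K_v$ is the cone generated by the pairs $(\mathbf c(i),\mathbf c(\Pi_v(i)))$, $i\in\Sigma$.
- For an internal node, all wires lie in $\mathcal C$, and for some $\lambda\ge0$,
$$z^-=\sum_j\lambda_j\mathbf c(j),\qquad z_{u,0}=\sum_j\lambda_j\,\mathbf c(j)_u\,\mathbf c(j)\ \text{ for all }u,\qquad z^+=\frac1q\sum_uz_{u,b}.\tag{15}$$
- The root has the additional constraint $z^-=\mathbf c(i_0)$.

A choice of one point from each $K_v$ is *$\xi$-consistent* if the input and output of every child $(u,s)$ are within $\xi$ of its parent's wires $z_{u,s-1}$ and $z_{u,s}$, respectively.

There is a $0$-consistent choice in which every vector is zero or a codeword. A node with input zero sets all its variables to zero. A node with input $\mathbf c(i)$ places the codewords of the successive images of $i$ in the $q$ lanes with $\mathbf c(i)_u=1$, and zero in the other lanes. We call this the *ideal* choice.

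**Lemma 6 (Error propagation).** *In a $\xi$-consistent choice, every node $v$ of height $r$ satisfies, for all $i\in\Sigma$,*
$$|\mu(z^+)-\mu(z^-)|\le q^{2r}\xi,\qquad e_{\Pi_v(i)}(z^+)\le\Big(1+\frac1b\Big)e_i(z^-)+q^{2r}\xi.$$

*Proof.* A leaf conserves mass, and (14) gives $e_{\Pi_v(i)}(z^+)\le e_i(z^-)/(1-\gamma)\le(1+1/b)e_i(z^-)$.

Let $v$ be internal, and assume the claim for its children with additive term $\eta=q^{2(r-1)}\xi\ge\xi$. Across one stage of a lane, the mass changes by at most $3\eta$. The error, measured with respect to the current image of $i$, is at most $1+1/b$ times its previous value plus $4\eta$. Since $(1+1/b)^b\le3$, after $b$ stages we have
$$|\mu(z_{u,b})-\mu(z_{u,0})|\le3b\eta,\qquad e_{\Pi_v(i)}(z_{u,b})\le3e_i(z_{u,0})+8b\eta.\tag{16}$$
By (15), $\mu(z_{u,0})$ equals the $u$-th coordinate of $z^-$. Summing over the $q^2$ lanes gives $|\mu(z^+)-\mu(z^-)|\le3bq\eta$.

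For the error, we treat two kinds of lanes. If $\mathbf c(i)_u=0$, we bound the error by the mass:
$$e_{\Pi_v(i)}(z_{u,b})\le\mu(z_{u,b})\le z^-_u+3b\eta.$$
The coordinates $z^-_u$ of these lanes sum to $q\,e_i(z^-)$.

If $\mathbf c(i)_u=1$, we use the second inequality in (16). By (14) and (15),
$$\frac1q\sum_{u:\,\mathbf c(i)_u=1}e_i(z_{u,0})\le\sum_{j\ne i}\lambda_j\frac{\langle\mathbf c(i),\mathbf c(j)\rangle}q\le\frac\gamma{1-\gamma}\,e_i(z^-).$$

Adding the two kinds of lanes gives
$$e_{\Pi_v(i)}(z^+)\le\Big(1+\frac{3\gamma}{1-\gamma}\Big)e_i(z^-)+8bq\eta.$$
Finally, $3\gamma/(1-\gamma)=3/(4b-1)\le1/b$ and $8bq\le q^2$. ∎

**3) The FMTL instance.** The clients are the nodes of the tree. Divide the coordinates into blocks $0,\dots,h$. Block $0$ has two slots of dimension $q^2$. Every other block has one such slot for each wire index $(u,s)$. This uses
$$d_0=2q^2+h(b+1)q^4\le b^2q^4\le\min\{q^5,(3b)^{10}\}$$
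coordinates. Any remaining coordinates are set to zero in the configurations below.

Put $\sigma=q^{-8h}$. After rescaling the objective, we may assume that $\alpha=\sigma^2$. For $w\in\mathbb R^d$, let $\bar w$ be $w$ with each block $j$ multiplied by $\sigma^{-j}$.

A client $v$ at depth $j$ reads its variables $z^v(w)$ from $\bar w$. Its input and output come from block $j$. The root uses the two slots of block $0$, and a child $(u,s)$ uses slots $(u,s-1)$ and $(u,s)$. If $j<h$, its wires are block $j+1$. Define
$$F_v(w)=\frac\alpha2\|w\|^2+\frac12\operatorname{dist}^2\big(z^v(w),K_v\big),\qquad a_{\{v,v^-\}}=\sigma^{-2j}.\tag{17}$$

The linear map $z^v$ has norm at most $\sigma^{-h}$. Thus $F_v$ is $\alpha$-strongly convex and $2\sigma^{-2h}$-smooth. The ratio of these constants is $2q^{16h(h+1)}\le b^{100h^2}\le\kappa$, so the losses are admissible. Only the leaves' losses depend on the maps $\pi_t$, and each depends on one map.

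**Lemma 7 (Decoding).** *We have $J(0)-J^*\le q^5/2$. If $J(W)-J^*\le q^{-8h}$, then $i_T$ is the unique minimizer of $i\mapsto e_i(\hat z)$, where $\hat z$ is the output slot of the root's model.*

*Proof.* Every $K_v$ except the root's contains zero, and the root's contains a $0/1$ vector. Hence $J(0)\le d_0/2$. Since $J\ge0$, the first claim follows.

We bound $J^*$ by building models from the ideal choice. The root stores its input and output in block $0$. Every other client at depth $j$ copies blocks $0,\dots,j$ from its parent. Every internal client at depth $j$, including the root, stores $\sigma^{j+1}$ times its wires in block $j+1$. All later blocks are zero.

The distance terms in (17) then vanish, and $\alpha\|w_v\|^2\le\sigma^2d_0$. A client at depth $j$ differs from its parent only in block $j+1$. Its edge therefore contributes at most $\sigma^{-2j}\sigma^{2j+2}d_0=\sigma^2d_0$ to $\mathcal E$. So $J^*\le Nd_0\sigma^2\le q^{-8h}$.

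The given $W$ thus satisfies $J(W)\le\tau^2/2$, where $\tau=2q^{-4h}$. Each $z^v(w_v)$ is within $\tau$ of $K_v$. For $v$ at depth $j$, the $j$-th blocks of $\bar w_v$ and $\bar w_{v^-}$ differ by at most $\tau$. The projections of the $z^v(w_v)$ onto the sets $K_v$ are therefore $3\tau$-consistent, and in particular $4\tau$-consistent.

Since $4\tau q^{2h}\le1/10$, Lemma 6 shows that the root's projected output $z^+\in\mathcal C$ satisfies $\mu(z^+)\ge9/10$ and $e_{i_T}(z^+)\le1/10$. By (14), any nonnegative representation of $z^+$ gives weight at least $7/10$ to $\mathbf c(i_T)$. Hence $e_i(z^+)\ge1/2$ for every $i\ne i_T$. The claim follows because $\|\hat z-z^+\|\le\tau\le1/10$. ∎

**4) Pointer chasing.** The next lemma is a standard argument in the style of [18]. We include its proof for completeness.

**Lemma 8.** *Let $\pi_1,\dots,\pi_T$ be independent uniformly random maps. Suppose that each of $N$ clients knows at most one of them and sends $B$ bits per round. After $T-1$ rounds, the server guesses $i_T$ with probability at most*
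$$\frac1M+T\sqrt{\frac{T(NB+\log_2M)}M}.$$

*Proof.* Fix the protocol's randomness. Let $\mathcal H_t$ consist of the replies in rounds $1,\dots,t$ together with $i_1,\dots,i_t$. Given the earlier items, each item is a function of a single map. The maps therefore remain independent conditionally on $\mathcal H_t$.

Let $\delta_t$ be the expected total variation distance between the law of $i_t$ given $\mathcal H_{t-1}$ and the uniform law. Then $\delta_1=0$.

For $t<T$, let $\mathcal G$ consist of $\mathcal H_{t-1}$ and the round-$t$ replies of the clients that know $\pi_{t+1}$. Conditional independence has two consequences. The law of $\pi_{t+1}$ given $\mathcal H_t$ equals its law given $\mathcal G$. The law of $i_t$ given $\mathcal G$ equals its law given $\mathcal H_{t-1}$.

Let $\Delta(i)\in[0,1]$ be the total variation distance of $\pi_{t+1}(i)$ from uniform, given $\mathcal G$. Then
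$$\delta_{t+1}=\mathbb E\Delta(i_t)\le\delta_t+\frac1M\sum_i\mathbb E\Delta(i)\le\delta_t+\sqrt{\frac1M\sum_iI(\pi_{t+1}(i);\mathcal G)},$$
by the inequalities of Pinsker and Jensen, with information measured in bits. The values $\pi_{t+1}(i)$ are independent, so the last sum is at most $I(\pi_{t+1};\mathcal G)\le T(NB+\log_2M)$. A guess based on $\mathcal H_{T-1}$ succeeds with probability at most $1/M+\delta_T$. ∎

**5) Completing the proof.** Consider a protocol in the bit model with accuracy $b^{-39h}\le q^{-13h}$. On (17), its expected gap is at most $q^{-8h}/2$. By Markov's inequality and Lemma 7, it finds $i_T$ with probability at least $1/2$.

On the other hand, $M\ge4^bb^{2b}$. For $B\le4^b$ and any $N\le2b^{9h}$,
$$\frac{T^3(NB+\log_2M)}M\le3b^{12h-2b}\le\frac1{100}.$$
By Lemma 8, a protocol with fewer than $T=b^h$ rounds succeeds with probability at most $1/M+1/10<1/2$. This proves the bound in the bit model.

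We next simulate the oracle model in the bit model. The server can evaluate the losses of the internal nodes itself. An oracle call at a leaf requires the projection of a point onto $K_v\subset\mathbb R^{2q^2}$. By Carathéodory's theorem, this projection lies in the cone of at most $2q^2$ generators. It is then also the projection onto that smaller cone.

The client sends the corresponding pairs $(i,\Pi_v(i))$. This takes at most
$$4q^2\lceil\log_2M\rceil\le1024\,b^5\log_2b\le2^b$$
bits per call, since $b\ge40$. With the protocol's randomness shared, the server reconstructs the client's successive queries, their answers, and the client's reply. So $R\le2^b$ calls are simulated with $4^b$ bits.

The bound for accuracy $1/2$ follows from Remark 1. ∎

### F. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** In the stated range, $\Lambda=O(d)$ and $\ln d\le\sqrt{\ln\kappa\ln d}$. Theorem 1 gives the upper bound.

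For the lower bound, take
$$b=\Big\lfloor\tfrac13\min\{d,\kappa^{1/10}\}^{1/10}\Big\rfloor,\qquad h=\Big\lfloor\sqrt{\frac{\ln\kappa}{100\ln b}}\Big\rfloor.$$
For large $\kappa$ we have $h\ge1$, $\ln b=\Theta(\ln d)$ and $2^b\ge\exp(d^{1/200})$. Since $d\ge\ln^5\kappa$, we also have $b\ge\frac14\sqrt{\ln\kappa}\ge40h$. Thus Theorem 2 applies. Its tree has at most $b^{9h}\le\exp(\sqrt{\ln\kappa\ln d})$ clients, and it requires
$$\frac{b^h}{40h\log_2b}\ge b^{h/2}\ge\exp\Big(\frac1{40}\sqrt{\ln\kappa\,\ln b}\Big)$$
rounds. ∎

**Proof of Theorem 4.** (a) Perform steps 1 and 2 of Algorithm 1. On a star, (5) is itself a hierarchical problem of depth two. Its losses are $f_k+\frac\alpha2\|\cdot\|^2$, and the center is joined to $o$ with weight zero. The same holds for a complete graph with common weight $a$, using a center with zero loss, because
$$\mathcal E(X)=\min_{x_0}\ aN\sum_k\|X_k-x_0\|^2.$$
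In both cases the optimal models lie in the ball of radius $D=\|g\|/\alpha$. Lemma 2 reaches gap $\|g\|^2/(8\beta)$ in $(d\Lambda)^{O(1)}$ rounds. By (13), this is at most a quarter of the initial gap.

(b) Remark 1 and inequality (13) hold for any positive semidefinite coupling. Since $\|g\|^2\ge2\alpha(J(Y)-J^*)$, step 1 alone divides the gap by at least $1+1/\kappa$. This gives the upper bound.

For the lower bound, modify (17). Keep $\alpha=q^{-16h}$, but do not scale the blocks, so that $\bar w=w$. For each non-root client $v$ at depth $j$, add a client $v'$ with loss
$$\frac\alpha2\|w\|^2+\frac12\|\text{block }j\text{ of }w\|^2.$$
Use the positive semidefinite coupling $\sum_{v}\|w_v-w_{v^-}-w_{v'}\|^2$, summed over the non-root nodes of the tree.

Take the unscaled ideal models and set $w_{v'}=w_v-w_{v^-}$. Only the terms $\frac\alpha2\|\cdot\|^2$ are nonzero, so again $J^*\le Nd_0\alpha\le q^{-8h}$. If $J(W)\le\tau^2/2$, the $j$-th blocks of $w_v$ and $w_{v^-}$ differ by at most $2\tau$, so the projections are $4\tau$-consistent. Lemma 7 and the rest of Appendix E therefore hold unchanged.

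The condition number is now only $1+q^{16h}\le b^{49h}$. Take $b=\lceil\ln\kappa\rceil$ and $h=\lfloor\ln\kappa/(49\ln b)\rfloor$. For large $\kappa$ we have $h\ge1$, $b\ge40h$, $(3b)^{10}\le d$ and $2^b\ge\sqrt\kappa$. The instance has at most $2b^{9h}\le\kappa$ clients, and accuracy $1/2$ requires $b^h/(40h\log_2b)\ge\kappa^{1/50}$ rounds. ∎
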